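# WHAT DO A FEW EXTRA ATOMS BUY? COVERING RADII OF SLIGHTLY REDUNDANT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covering radius of a dictionary determines the largest error that $\ell_1$-penalized least squares can leave behind. Tropp observed that $d$ atoms in $\mathbb C^d$ have covering radius at least $\sqrt{1-1/d}$, with equality only for orthonormal bases. This paper asks how far $k$ extra atoms can improve that value. Write the radius as $\sqrt{1-1/\nu}$. In complex space, one extra atom gives no improvement: every dictionary of $d+1$ atoms has $\nu\ge d$. For every $k$, complex dictionaries satisfy $\nu\ge d-4k/5$, although real dictionaries reach $d-(1-o(1))k$ when $k=o(d)$. In real space, we identify the optimal covering and prove that it is unique whenever $2k$ divides $d$ or $d\ge C_0k^2$, where $C_0$ is an absolute constant. It is an orthogonal sum of $k$ regular simplices of even, nearly equal dimensions, with one further atom when $d$ is odd.

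## 1. Introduction

Redundant dictionaries are supposed to approximate signals better than bases do. One way to test this belief is to look for the signal that lies farthest from every atom. Its distance from the dictionary is called the covering radius. Two questions arise at once.

1. How small can the covering radius be when the number of atoms slightly exceeds the dimension?
2. Which dictionaries attain the minimum?

The answers depend on whether the signal space is real or complex, and in the real case they depend on parity.

⋆ ⋆ ⋆ ⋆ ⋆

In his report on convex relaxation, Tropp treats a dictionary as a set of lines in projective space [Tro04]. He shows that the operator norm in his theorem on error-constrained approximation is a function of a covering radius. He also notes that orthonormal bases are the only optimal coverings of $\mathbb P^{d-1}(\mathbb C)$ by $d$ lines, and he records Sloane's heuristic that optimal coverings have more regularity than optimal packings [Tro04, Sec. 3.11]. His estimates apply to linearly independent atoms.

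This paper treats dictionaries with $d+k$ atoms. Over the complex field, Tropp's lower bound survives the addition of one atom and fails after the addition of two. Over the real field, the first extra atom already helps, and we determine the optimum exactly for $k$ up to a constant multiple of $\sqrt d$. In large odd dimensions, the best real covering by $d+1$ lines is less symmetric than the best packing.

Section 2 states the results and compares them with earlier work. Section 3 collects geometric background, and Section 4 contains the four lemmata on which the proofs rest. Sections 5 and 6 treat complex and real dictionaries. Section 7 describes what remains open.

## 2. Covering and Convex Relaxation

**2.1. The Dictionary.** The signal space is $\mathbb F^d$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A *dictionary* $\mathscr D$ is a list of $N=d+k$ unit vectors $\varphi_i$, called *atoms*. They form the columns of a matrix $\Phi$. We assume that the atoms span the space, since otherwise the covering radius equals one. Two dictionaries are *equivalent* if they differ by a linear isometry, a reordering, and multiplication of atoms by unimodular scalars.

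An unadorned norm is the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_{\rm F}$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants.

**2.2. The Covering Constant.** Define
$$K=\{s\in\mathbb F^d:\ |\langle s,\varphi_i\rangle|\le1\text{ for all }i\},\qquad \nu(\mathscr D)=\max_{s\in K}\|s\|^2 .$$
We call $\nu$ the *covering constant*, and we call a maximizer a *deep hole*. An atom is *active* at $s\in K$ if $|\langle s,\varphi_i\rangle|=1$. These definitions also make sense for spanning families that are not normalized.

The distance between two lines is the sine of their angle. By homogeneity, the greatest distance from a line to the dictionary is
$$\operatorname{cover}(\mathscr D)=\sqrt{1-1/\nu(\mathscr D)} .$$
For a basis, $\sqrt\nu$ is the norm $\|\Phi^+\|_{2,1}$ of [Tro04, Prop. 3.8]. The following standard consequence of duality explains its role in general.

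**Proposition 2.1.** *Let $\gamma>0$. For every signal $s$, every minimizer $b_\star$ of $\frac12\|s-\Phi b\|^2+\gamma\|b\|_1$ satisfies*
$$\|s-\Phi b_\star\|\le\gamma\sqrt{\nu(\mathscr D)} .$$
*For each dictionary, some signal attains this bound.*

*Proof.* The optimality condition is $\Phi^*(s-\Phi b_\star)\in\gamma\,\partial\|b_\star\|_1$, so the residual lies in $\gamma K$. If $s$ is $\gamma$ times a deep hole, then $b_\star=0$ satisfies the condition. □

A lower bound on $\nu$ therefore limits the worst-case accuracy of convex relaxation over every dictionary of a given size. Write $\nu_{\mathbb F}(d,N)$ for the least covering constant of $N$ atoms in $\mathbb F^d$. Tropp's observation is that $\nu_{\mathbb C}(d,d)=d$.

**2.3. Complex Dictionaries.** A dictionary is *scalable* if $\sum_i c_i\varphi_i\varphi_i^*=I$ for some nonnegative weights $c_i$ [KOPT13]. It is a *tight frame* if the weights can be taken equal.

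**Theorem A.** *Every dictionary of $d+1$ atoms in $\mathbb C^d$ has $\nu\ge d$. Equality holds if and only if the dictionary is scalable. In particular, $\nu_{\mathbb C}(d,d+1)=d$.*

The optimal dictionaries include the regular simplex and every orthonormal basis with an arbitrary atom appended. Further atoms do help, but at a limited rate.

**Theorem B.** *Every dictionary of $N=d+k$ atoms in $\mathbb C^d$ satisfies*
$$\nu\ \ge\ d-\tfrac45k .$$
*If it is a tight frame, then $\nu\ge 2d^2/(N+d)$. In the other direction, $\nu_{\mathbb C}(d,d+k)\le d-\frac12\lfloor k/2\rfloor$ for $k\le d$.*

**2.4. Real Dictionaries.** Let $1\le k\le d/2$. Write $\lfloor d/2\rfloor=m_1+\dots+m_k$, where the $m_j$ are positive integers that differ by at most one, and put $n_j=2m_j+1$. Place regular simplices with $n_1,\dots,n_k$ vertices, centered at the origin, in mutually orthogonal subspaces of $\mathbb R^d$. If $d$ is odd, add one atom orthogonal to all of them. This gives a dictionary $\mathscr S(d,k)$ with $d+k$ atoms.

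**Theorem C.** *There is an absolute constant $C_0\ge2$ with the following property. Suppose that $k\ge1$ and that either*

- *$d\ge C_0k^2$; or*
- *$2k$ divides $d$.*

*Then*
$$\nu_{\mathbb R}(d,d+k)\ =\ d-k+\sum_{j=1}^k\frac1{n_j},$$
*and every optimal dictionary is equivalent to $\mathscr S(d,k)$.*

For example,
$$\nu_{\mathbb R}(d,d+1)=\begin{cases}d-1+\dfrac1{d+1}&\text{for all even }d,\\[2mm] d-1+\dfrac1d&\text{for all odd }d\ge C_0.\end{cases}$$
The regular simplex is an optimal packing of $d+1$ lines in every dimension. In odd dimensions, however, it covers no better than an orthonormal basis.

The formula in Theorem C is an upper bound for all $k\le d/2$. Comparison with Theorem B gives $\nu_{\mathbb R}(d,d+k)<\nu_{\mathbb C}(d,d+k)$ whenever $1\le k\le d/6$.

**2.5. Earlier Work.** The least correlation between a signal and a dictionary appears in the convergence analysis of Matching Pursuit [MZ93]. Estimates for polytopes with few vertices give $\nu\gtrsim d/\log(1+N/d)$ [BF88, CP88]. Estimates of this kind cannot detect the effect of a few atoms.

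The closest predecessor is a theorem of Ball and Prodromou [BP09], restated as Theorem 3.1 below. It implies
$$\nu\ \ge\ \frac{d^2}{N}\ =\ d-k+\frac{k^2}{N}. \tag{2.1}$$
This is the best earlier bound known to us for small $k$. When $2k$ divides $d$, the value in Theorem C equals (2.1), so only uniqueness needs an argument. In the remaining cases, Theorem C supplies the exact lower-order correction. Over the complex field, Theorem B improves (2.1) for $0<k<d/4$, and it changes the coefficient of $k$.

Much more is known about projective packings than about coverings [CKM16, FJM18]. Coverings of the real projective plane have been explored numerically [FTG02]. Orthogonal sums of simplices occur in work on covering spheres by few caps without antipodal symmetry [BW03]. Even-dimensional simplices occur in an extremal problem for signed sums of unit vectors [AN19].

Our proof of Theorem A starts from John's ellipsoid [Joh48]. Its conclusion resembles the fact that complex quadratic programs tolerate one more constraint than real ones before their semidefinite relaxations become inexact [HZ07]. That fact concerns three constraints in total, whereas here there are $d+1$. The dimension count in Lemma 4.2 is in the spirit of second-order arguments for low-rank semidefinite programs [BVB16].

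## 3. Slabs, Simplices and Covariances

**3.1. Analysis Coordinates.** Let $F=\Phi\Phi^*$ and $G=\Phi^*\Phi$. Let $V$ be the range of $\Phi^*$, and let $P$ be the orthogonal projector onto $V$. The map $s\mapsto y=\Phi^*s$ carries $K$ onto
$$Y=\{y\in V:\ \|y\|_\infty\le1\},\qquad\text{and}\qquad\|s\|^2=y^*G^+y .$$
The atoms active at an extreme point of $K$ span the signal space. Otherwise, the point could move both ways along a direction orthogonal to them. Hence every extreme point of $Y$ has $\|y\|^2\ge d$.

**3.2. Examples.** If two dictionaries occupy orthogonal subspaces, then the body $K$ of their union is a Cartesian product. Their covering constants therefore add.

For a real regular simplex with $r$ vertices, $V$ consists of the vectors with zero sum, and $G^+=(1-1/r)P$. A vertex of $Y$ has at least $r-1$ entries equal to $\pm1$. The remaining entry is an integer with the parity of $r-1$. Thus
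$$\nu=r-2+\frac1r\quad(r\text{ odd}),\qquad\qquad\nu=r-1\quad(r\text{ even}).$$
Summing over the pieces gives
$$\nu(\mathscr S(d,k))=d-k+\sum_j\frac1{n_j}. \tag{3.1}$$

Lines in $\mathbb C^2$ correspond to points of the two-dimensional sphere. Under this correspondence, unit vectors satisfy $|\langle s,\varphi\rangle|^2=(1+\cos\alpha)/2$, where $\alpha$ is the spherical distance. The vertices of a regular tetrahedron have spherical covering radius $\arccos(1/3)$, so they give four atoms with $\nu=3/2$.

**3.3. The Ball–Prodromou Theorem.** We include a proof, based on their variational method, because we also need the complex case.

**Theorem 3.1** (Ball–Prodromou [BP09]). *For every finite spanning family in $\mathbb F^d$, there is a random extreme point $s$ of $K$ with $\mathbb E\,ss^*\succeq F^{-1}$. Equivalently, there is a random extreme point $y$ of $Y$ with $\mathbb E\,yy^*\succeq P$.*

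*Proof.* After a linear change of variables, $F=I$. We show by induction on $d$ that $m(Q)=\max_{s\in K}s^*Qs$ is at least one for every positive semidefinite $Q$ of unit trace. Let $Q$ minimize $m$.

If $Q$ is singular, project the family onto the range of $Q$ and apply the induction hypothesis there. If $Q$ is definite, its maximizers are extreme points, so they satisfy $\|s\|^2=\|\Phi^*s\|^2\ge d$. The subdifferential of $m$ is the convex hull of the matrices $ss^*$ over these maximizers. By optimality it contains a multiple of $I$, and pairing with $Q$ shows that this multiple is $m(Q)I$. Taking traces gives $m(Q)\ge1$.

The minimax theorem now provides a random $s\in K$ with $\mathbb E\,ss^*\succeq I$. Replacing each value of $s$ by a mixture of extreme points with mean $s$ can only increase this matrix. □

For a dictionary, $\operatorname{tr}F=N$. Therefore $\nu\ge\operatorname{tr}F^{-1}\ge d^2/N$, which is (2.1).

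## 4. Four Lemmata

The first two lemmata use the freedom to rotate a complex number without changing its modulus. The other two describe real dictionaries that come close to (2.1).

**4.1. Random Polygons.**

**Lemma 4.1.** *Let $u_0,\dots,u_d\in\mathbb C^d$ have norm at most one. Suppose that $\sum_ic_iu_iu_i^*=I$, where $c_i\ge0$ and $\|u_i\|=1$ whenever $c_i>0$. Then there is a random vector $s$ with $\mathbb E\,ss^*=I$ that always satisfies $|\langle s,u_i\rangle|\le1$ for every $i$.*

*Proof.* Suppose first that a weight vanishes, say $c_0=0$. Then $u_1,\dots,u_d$ form an orthonormal basis. In the coordinates $y_j=\langle s,u_j\rangle$, we have $\langle s,u_0\rangle=\sum_ja_jy_j$ with $\sum_j|a_j|^2\le1$.

Choose the $y_j$ in order. At step $j$, pick a unimodular $\omega_j$ so that $a_j\omega_j$ is perpendicular in the complex plane to $\sum_{l<j}a_ly_l$. Set $y_j=\pm\omega_j$ with a fresh random sign. Then $\mathbb E\,yy^*=I$, and $|\sum_ja_jy_j|^2=\sum_j|a_j|^2\le1$.

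Now suppose that all weights are positive. The map $s\mapsto x=(\sqrt{c_i}\,\langle s,u_i\rangle)_i$ is an isometry onto a hyperplane $w^\perp\subset\mathbb C^{d+1}$, where $\|w\|=1$. The projector $I-ww^*$ has diagonal entries $c_i$. After changing the phases of the $u_i$, we have $w_i=\sqrt{p_i}$, where $p_i=1-c_i$ and $\sum_ip_i=1$. It suffices to find a random $x\in w^\perp$ with
$$|x_i|^2=1-p_i,\qquad\mathbb E\,xx^*=I-ww^*.$$
Coordinates with $p_i=0$ may be independent random signs. For the others, we construct $\xi_i=\sqrt{p_i}\,x_i$ so that
$$\sum_i\xi_i=0,\qquad|\xi_i|^2=p_i(1-p_i),\qquad\mathbb E\,\xi_i\overline{\xi_j}=-p_ip_j\quad(i\ne j). \tag{4.1}$$

Start with a single mass $p=1$ and the variable $\xi=0$. To split a mass $p$ into positive parts $a$ and $b$, replace its variable $\xi$ by
$$\xi'=\frac ap\,\xi+\zeta,\qquad\xi''=\frac bp\,\xi-\zeta,\qquad\text{where}\quad\zeta=\pm\,\mathrm i\sqrt{\frac{ab}p}\;\frac{\xi}{|\xi|}.$$
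The sign is fresh, and $\xi/|\xi|$ means $1$ when $\xi=0$. Since $\zeta$ is perpendicular to $\xi$,
$$|\xi'|^2=\frac{a^2(1-p)+ab}p=a(1-a),$$
and likewise $|\xi''|^2=b(1-b)$. Averaging over the sign gives
$$\mathbb E\,\xi'\overline{\xi''}=\frac{ab(1-p)-ab}{p}=-ab .$$
Correlations with the other variables are multiplied by $a/p$ and $b/p$. Hence splitting preserves (4.1), and repeated splitting produces the required masses. □

**4.2. Counting Active Atoms.** A complex deep hole with squared norm below $d$ must have more than $d$ active atoms.

**Lemma 4.2.** *Consider a spanning family in $\mathbb C^d$ whose vectors have norm at most one. At each deep hole, at least $2d-\nu$ of the vectors are active.*

*Proof.* Let $s_\star$ be a deep hole with active set $A$. The constraints may be degenerate, so we use a penalty. Let $s_t$ maximize
$$\|s\|^2-\|s-s_\star\|^4-t\sum_i\big(|\langle s,\varphi_i\rangle|^2-1\big)_+^3 .$$
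The maximum is at least $\nu$. Hence the points $s_t$ stay bounded as $t\to\infty$, and each limit point $s$ lies in $K$ and satisfies $\|s\|^2-\|s-s_\star\|^4\ge\nu$. It follows that $s_t\to s_\star$.

Write $y_i=\langle s_t,\varphi_i\rangle$ and $\lambda_i=3t(|y_i|^2-1)_+^2$. For large $t$, we have $|y_i|<1$ outside $A$ and $y_i\ne0$ on $A$. The derivative in the direction $s_t$ vanishes, so
$$\sum_i\lambda_i\ \le\ \sum_i\lambda_i|y_i|^2\ =\ \nu+o(1).$$

Consider the real subspace
$$\mathcal T=\{v:\ \operatorname{Re}\big(\overline{y_i}\,\langle v,\varphi_i\rangle\big)=0\text{ for all }i\in A\}.$$
Its dimension is at least $2d-|A|$. For $v\in\mathcal T$, $i\in A$ and real $\tau$,
$$|\langle s_t+\tau v,\varphi_i\rangle|^2=|y_i|^2+\tau^2|\langle v,\varphi_i\rangle|^2 .$$
The second derivative of the penalized objective is nonpositive, which gives
$$(1-o(1))\|v\|^2\le\sum_{i\in A}\lambda_i|\langle v,\varphi_i\rangle|^2\qquad(v\in\mathcal T).$$
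On $\mathcal T$, we have $|\langle v,\varphi_i\rangle|=|\operatorname{Re}\langle v,\omega_i\varphi_i\rangle|$ for a fixed unimodular $\omega_i$. Sum over a real orthonormal basis of $\mathcal T$ and apply Bessel's inequality. The result is $(1-o(1))\dim\mathcal T\le\sum_i\lambda_i$. Let $t\to\infty$. □

**4.3. Walking Along Edges.** For the rest of this section, the field is real. Put
$$\rho=N/d,\qquad H=\rho\,G^+-P .$$
The matrix $H$ vanishes exactly for tight frames.

Given a vertex $y$ of $Y$, choose a set $A$ of $d$ linearly independent active atoms. Let $B$ index the other $k$ atoms. Change the signs of atoms so that $y_i=1$ on $A$. Then $V=\{(x,Tx):x\in\mathbb R^A\}$ for a matrix $T$ with columns $T_i\in\mathbb R^B$, and $y=(\mathbf 1,z)$ with $z=\sum_iT_i$.

**Lemma 4.3.** *There is an absolute constant $\eta_0>0$ with the following property. Suppose that $1\le k\le d/2$ and $\nu\le d^2/N+\eta$, where $0\le\eta\le\eta_0$. Then the eigenvalues of $F$ lie in $[\frac12,2]$ and within $O(\sqrt\eta)$ of $\rho$, and $\|H\|_{\rm F}^2\lesssim\eta$. Moreover, there is a vertex $y=(\mathbf 1,z)$ such that*

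1. *$\|z\|^2+\|Hy\|^2\lesssim\eta$;*
2. *whenever $y-v\in Y$,*
$$\|y-v\|^2-d\ \le\ C\eta+2|\langle v,Hy\rangle|+|\langle v,Hv\rangle|; \tag{4.2}$$
3. *each column $T_i$ lies within squared distance $O(\sqrt\eta)$ of zero or of a signed coordinate vector.*

*Proof.* Let $f_j$ be the eigenvalues of $F$. They sum to $N$, so Theorem 3.1 gives
$$\sum_j\frac{(f_j-\rho)^2}{\rho^2f_j}=\operatorname{tr}F^{-1}-\frac{d^2}N\le\eta .$$
Since $1<\rho\le3/2$, the assertions about $F$ and $H$ follow.

Take the random vertex from Theorem 3.1, and set $\Sigma=\mathbb E\,yy^*$. Then
$$\mathbb E(\nu-y^*G^+y)+\operatorname{tr}\big(G^+(\Sigma-P)\big)=\nu-\operatorname{tr}F^{-1}\le\eta ,$$
and both terms on the left are nonnegative. Because $G^+\succeq P/2$, we obtain
$$\mathbb E(\|y\|^2-d)=\operatorname{tr}(\Sigma-P)\le2\eta .$$
In particular $\Sigma\preceq2P$, so $\mathbb E\|Hy\|^2\lesssim\eta$. Thus some vertex makes all three nonnegative quantities
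$$\nu-y^*G^+y,\qquad\|y\|^2-d,\qquad\|Hy\|^2$$
at most $C\eta$. This proves (1). To get (2), expand the inequality $(y-v)^*G^+(y-v)\le y^*G^+y+C\eta$ using $\rho G^+=P+H$.

For (3), fix $i\in A$. Put $v=t\,(\mathbf e_i,T_i)$, where $t\in[0,2]$ is as large as the condition $y-v\in Y$ permits. We have
$$\|y-v\|^2-d=\|v\|^2-2t-2t\langle z,T_i\rangle+\|z\|^2 .$$
By (1) and (2), $\|v\|^2-2t\le C\sqrt\eta\,(1+\|v\|^2)$. For small $\eta_0$, this forces $\|v\|^2\le5$, and so
$$t^2-2t+t^2\|T_i\|^2\le C\sqrt\eta .$$
If $t=2$, then $\|T_i\|^2\lesssim\sqrt\eta$. Otherwise, some $b\in B$ has $|z_b-tT_{bi}|=1$, so $|tT_{bi}|=1+O(\sqrt\eta)$. The last display becomes
$$(t-1)^2+t^2\sum_{b'\ne b}T_{b'i}^2\lesssim\sqrt\eta .$$
Hence $T_i$ lies within squared distance $O(\sqrt\eta)$ of $\pm\mathbf e_b$. □

**4.4. The Cost of an Even Block.** Let $I_1,\dots,I_k$ be disjoint sets of indices, called *blocks*, with sizes $r_1,\dots,r_k$. Some indices may belong to no block. Let $W_0$ be the $k\times N$ matrix whose rows are the indicators of the blocks, and let $P_0$ be the projector onto $\ker W_0$. Let $L$ be the diagonal matrix with entries $1-1/r_j$ on $I_j$ and $1$ elsewhere. Observe that
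$$\nu_0\ :=\ d-k+\sum_j\frac1{r_j}\ =\ \operatorname{tr}L^2\ =\ \operatorname{tr}(P_0L).$$
The orthogonal sum of simplices and isolated atoms described by these blocks has $G^+=P_0LP_0$.

**Lemma 4.4.** *There is an absolute constant $\delta>0$ with the following property. Suppose that a real dictionary satisfies*

- *$F\succeq\frac12I$;*
- *$V=\ker(W_0+E)$, where $E=EP_0$ and $\|E\|_{\rm F}\le\delta$; and*
- *$r_j\ge1/\delta$ for every $j$.*

*Let $q$ be the number of blocks of even size. Then*
$$\nu\ \ge\ \nu_0+\tfrac14\Big(q+\|E\|_{\rm F}^2+\|G^+-PLP\|_{\rm F}^2\Big).$$

*Proof.* Write $Z=G^+-PLP$, $h=\|Z\|_{\rm F}$ and $\varepsilon=\|E\|_{\rm F}$. The implied constants below do not depend on $\delta$. We shall bound the trace of $Z$ and then evaluate
$$y^*G^+y=y^*Ly+y^*Zy$$
at a random point of $Y$.

*Step 1: The trace.* Since $(I-P_0)P=-W_0^+EP$ and $\|W_0^+\|^2\le\delta$, and since $P$ and $P_0$ have equal rank,
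$$\tfrac12\|P-P_0\|_{\rm F}^2=\operatorname{tr}\big(P(I-P_0)\big)\le\delta\varepsilon^2. \tag{4.3}$$
The matrix $I-L$ commutes with $P_0$ and lies between $0$ and $\delta I$. Therefore
$$\operatorname{tr}\big(P(I-L)\big)\le\operatorname{tr}\big(P_0(I-L)\big)+\delta^2\varepsilon^2,$$
which says that $\operatorname{tr}(PL)\ge\nu_0-\delta^2\varepsilon^2$. Next, $G\succeq P/2$ gives
$$\tfrac12h^2\le\operatorname{tr}(ZGZ)=\operatorname{tr}G^+-2\operatorname{tr}(PL)+\operatorname{tr}(PLGLP).$$
The last term is at most $\operatorname{tr}(LGL)$, which equals $\nu_0$ because the atoms have unit norm. Combining these facts,
$$\operatorname{tr}Z\ \ge\ \tfrac12h^2-\delta^2\varepsilon^2. \tag{4.4}$$

*Step 2: A random vector.* Define $x\in\ker W_0$ by the following independent choices.

- On an odd block, arrange the entries $0,1,-1,\dots,1,-1$ uniformly at random.
- On an even block, arrange the entries $0.9,-0.9,1,-1,\dots,1,-1$ uniformly at random.
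- At each remaining index, place a random sign.

Then $\mathbb Ex=0$. The matrix $\Sigma_0=\mathbb E\,xx^*$ agrees with $P_0$, except that each even block is multiplied by $1+0.62/(r_j-1)$. Thus, for small $\delta$,
$$P_0\preceq\Sigma_0\preceq2P_0,\qquad\|\Sigma_0-P_0\|_{\rm F}^2\le\delta q,\qquad x^*Lx\ge\nu_0+0.6\,q. \tag{4.5}$$

We also claim that every symmetric matrix $M$ satisfies
$$\operatorname{Var}(x^*Mx)\lesssim\|M\|_{\rm F}^2. \tag{4.6}$$
The spectral gap for random transpositions [DS81] says that a function $f$ of a uniform permutation of $r$ objects obeys
$$\operatorname{Var}f\le\frac1{2r}\sum_{i<i'}\mathbb E\,(f\circ\tau_{ii'}-f)^2,$$
where $\tau_{ii'}$ exchanges two positions. Put $a_i=|(Mx)_i|+\|M\mathbf e_i\|$. An exchange alters $x^*Mx$ by $O(a_i+a_{i'})$, and a sign change at $i$ alters it by $O(a_i)$. Variance is subadditive over independent choices, so $\operatorname{Var}(x^*Mx)\lesssim\sum_i\mathbb E\,a_i^2\lesssim\|M\|_{\rm F}^2$.

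*Step 3: Moving into $Y$.* Let $b_j$ be the position in $I_j$ of the entry $0$ or $0.9$. Let $J$ be the matrix with columns $\mathbf e_{b_j}$, so that $W_0J=I$. Define
$$\zeta=-(I+EJ)^{-1}Ex,\qquad y=x+J\zeta .$$
Then $y\in V$. Writing $\xi=\|Ex\|$, we have $\xi/(1+\delta)\le\|\zeta\|\le\xi/(1-\delta)$.

Let $\mathcal G$ be the event $\xi\le1/20$. On this event, $\|\zeta\|\le0.1$, so $y\in Y$. Moreover, only the even blocks have $x_{b_j}\ne0$, so on $\mathcal G$
$$y^*Ly\ \ge\ x^*Lx-0.18\,q+\tfrac12\xi^2\ \ge\ \nu_0+0.4\,q+\tfrac12\xi^2 .$$
From $E=EP_0$ and (4.5), we get $\varepsilon^2\le\mathbb E\xi^2\le2\varepsilon^2$. From (4.6) with $M=E^*E$, we get $\mathbb E\xi^4\lesssim\varepsilon^4$. Hence both $\mathbb P(\mathcal G^c)$ and $\mathbb E[\xi^2;\mathcal G^c]$ are $O(\varepsilon^4)$. In particular, $\mathbb P(\mathcal G)\ge1/2$ and
$$\mathbb E[\,y^*Ly\mid\mathcal G\,]\ \ge\ \nu_0+0.4\,q+\tfrac12\varepsilon^2-C\varepsilon^4. \tag{4.7}$$

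*Step 4: The remaining term.* Expand
$$y^*Zy=x^*Zx+2\,\zeta^*J^*Zx+\zeta^*J^*ZJ\zeta .$$
By (4.3) and (4.5), the mean of the first term is at least $\operatorname{tr}Z-C\sqrt\delta\,h(\sqrt q+\varepsilon)$. By (4.6) and the Cauchy–Schwarz inequality, conditioning on $\mathcal G$ changes this mean by $O(h\varepsilon^2)$. The conditional mean of the third term is also $O(h\varepsilon^2)$.

For the middle term, condition on $b_j=i$. The other entries of that block remain exchangeable and have sum $-x_i$. So the conditional mean of $x$ has squared norm at most $2$, and its conditional covariance is at most $2I$. Consequently,
$$\mathbb E\|J^*Zx\|^2=\sum_j\frac1{r_j}\sum_{i\in I_j}\mathbb E\big[(Zx)_i^2\mid b_j=i\big]\le4\delta h^2 .$$
The conditional mean of the middle term is therefore $O(\sqrt\delta\,h\varepsilon)$.

Add these estimates to (4.7), and use (4.4) and $\varepsilon\le\delta$:
$$\nu\ \ge\ \mathbb E[\,y^*G^+y\mid\mathcal G\,]\ \ge\ \nu_0+0.4\,q+\big(\tfrac12-C\delta^2\big)\varepsilon^2+\tfrac12h^2-C\sqrt\delta\,h(\sqrt q+\varepsilon).$$
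The lemma follows once $\delta$ is small enough. □

## 5. Coverings of Complex Projective Space

**5.1. One Extra Atom.** Lemma 4.1 applies to every dictionary of $d+1$ atoms after a suitable change of variables.

*Proof of Theorem A.* Let $X$ maximize $\log\det X$ over the positive definite matrices with $\varphi_i^*X\varphi_i\le1$ for all $i$. The maximum exists because the atoms span. The identity is feasible, so $\det X\ge1$. The optimality conditions give
$$X^{-1}=\sum_ic_i\varphi_i\varphi_i^*,$$
where $c_i\ge0$, and $c_i>0$ only if $\varphi_i^*X\varphi_i=1$.

The vectors $u_i=X^{1/2}\varphi_i$ satisfy the hypotheses of Lemma 4.1. If $s$ is the random vector from that lemma, then $X^{1/2}s\in K$. Hence
$$\nu\ \ge\ \mathbb E\|X^{1/2}s\|^2\ =\ \operatorname{tr}X\ \ge\ d\,(\det X)^{1/d}\ \ge\ d .$$
Equality forces $X=I$, so the dictionary is scalable.

Conversely, the weights of a scalable dictionary sum to $d$. Every $s\in K$ then has $\|s\|^2=\sum_ic_i|\langle s,\varphi_i\rangle|^2\le d$. □

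**5.2. Many Extra Atoms.** Lemma 4.2 implies that every deep hole satisfies
$$s^*Fs=\sum_i|\langle s,\varphi_i\rangle|^2\ \ge\ 2d-\nu. \tag{5.1}$$
For a tight frame, the left-hand side is $(N/d)\,\nu$, and a bound on $\nu$ follows immediately. In general, the deep holes might favor the large eigenvalues of $F$. To control this possibility, we prove a statement that is suited to induction.

**Theorem 5.1.** *Every finite spanning family in $\mathb C^d$ whose vectors have norm at most one satisfies*
$$\nu+\tfrac45\operatorname{tr}F\ \ge\ \tfrac95\,d .$$

*Proof.* We use induction on $d$; the case $d=0$ is trivial.

First we choose the most unfavorable linear image of the family. Replacing each $\varphi_i$ by $Q^{-1/2}\varphi_i$, where $Q$ is positive definite, changes the left-hand side to
$$\max_{s\in K}s^*Qs+\tfrac45\sum_i\varphi_i^*Q^{-1}\varphi_i .$$
Minimize this convex function subject to $\varphi_i^*Q^{-1}\varphi_i\le1$ for all $i$. Its sublevel sets are compact in the definite cone, and the constraints are strictly feasible. We may replace the family by the minimizing one, so assume that the minimum occurs at $Q=I$.

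The optimality conditions provide a random deep hole $s$ with
$$X:=\mathbb E\,ss^*=\sum_iD_i\varphi_i\varphi_i^*,$$
where $D_i\ge\frac45$, with equality unless $\|\varphi_i\|=1$. When $\|\varphi_i\|=1$, we have $D_i\le\varphi_i^*X\varphi_i\le1$. Therefore
$$\tfrac45F\preceq X\preceq F,\qquad\operatorname{tr}X=\nu .$$

Suppose that $F$ has an eigenvalue of at least $9/4$. Project the family onto the orthogonal complement of an associated eigenvector. This replaces $K$ by a section, so it does not increase $\nu$. It lowers $\frac45\operatorname{tr}F$ by at least $\frac95$. The induction hypothesis finishes this case.

Otherwise, work in an eigenbasis of $F$. The eigenvalues $f_j$ of $F$ and the diagonal entries $x_j$ of $X$ satisfy $0<\frac45f_j\le x_j\le f_j<\frac94$. By (5.1) and Theorem 3.1, respectively,
$$\sum_j(x_jf_j+x_j-2)\ge0,\qquad\sum_j(x_j-1/f_j)\ge0 .$$
It therefore suffices to show that
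$$\Theta=x+0.8f-1.8-0.24\,(xf+x-2)-0.54\,(x-1/f)$$
is nonnegative in this range. Direct expansion gives
$$\Theta=\frac{(f-1)^2(0.54-0.24f)}f+(f-x)(0.24f-0.22).$$
If $f\ge11/12$, both terms are nonnegative. If $f<11/12$, put $u=1-f$ and use $f-x\le0.2$ to obtain
$$\Theta\ge0.32u^2-0.048u+0.004 .$$
This quadratic has negative discriminant, so it is positive. □

*Proof of Theorem B.* Substitute $\operatorname{tr}F=d+k$ in Theorem 5.1 to get the general bound. The bound for tight frames follows from (5.1).

For the upper bound, take the orthogonal sum of $\lfloor k/2\rfloor$ tetrahedral dictionaries from Section 3.2 and $d-2\lfloor k/2\rfloor$ orthonormal atoms. Append an arbitrary atom if $k$ is odd. □

## 6. Coverings of Real Projective Space

Fix a dictionary with $\nu\le\nu(\mathscr S(d,k))$. To prove Theorem C, we must show that it is equivalent to $\mathscr S(d,k)$. Put $n=N/k$.

**6.1. The Divisible Case.** Suppose that $2k$ divides $d$. Then every $n_j$ equals $n$, and (3.1) equals $d^2/N$. Apply Lemma 4.3 with $\eta=0$. It gives $G=\rho P$, and each column of $T$ is zero or a signed coordinate vector.

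After sign changes, $V=\ker[\,T\ \ {-I}\,]$ is therefore the kernel of the indicator matrix of $k$ disjoint blocks. Since $G$ has unit diagonal, every diagonal entry of $P$ equals $1/\rho=1-1/n$. So every index belongs to a block, and every block has size $n$. Thus $G$ is the Gram matrix of $\mathscr S(d,k)$.

**6.2. Finding the Blocks.** Now suppose that $d\ge C_0k^2$. Put $\theta=k/n=N/n^2$. Then $1/n\le\theta\le1/C_0$, so we may assume that $\theta$ is smaller than any given absolute constant.

The integers $n_j$ lie within $3$ of $n$, and their sum is $N$ or $N-1$. Hence
$$\sum_j\frac1{n_j}-\frac{k^2}N=\frac{N-\sum_jn_j}{n^2}+\sum_j\frac{(n_j-n)^2}{n^2n_j}\ \lesssim\ \frac1{n^2}.$$
Lemma 4.3 therefore applies with $\eta=C/n^2$. It divides $A$ into a set $A_0$ and *clusters* $A_b$, for $b\in B$, with signs $\sigma_i$ such that
$$\|T_i\|^2\lesssim\frac1n\quad(i\in A_0),\qquad\|T_i-\sigma_i\mathbf e_b\|^2\lesssim\frac1n\quad(i\in A_b). \tag{6.1}$$
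The sum of these errors could be of order $k$, which is too large for Lemma 4.4. We improve the estimate in three steps.

*Every cluster is large.* Let $w$ be row $b$ of $W=[\,T\ \ {-I}\,]$. It is orthogonal to $V$ and has entry $-1$ at $b$. Therefore
$$1=G_{bb}\le\|F\|\,P_{bb}\le\big(1+O(1/n)\big)\big(1-\|w\|^{-2}\big),$$
so $\|w\|^2\gtrsim n$. On the other hand, (6.1) gives $\|w\|^2\le1+2|A_b|+O(k)$. Since $k=\theta n$,
$$|A_b|\gtrsim n. \tag{6.2}$$

*Opposite columns nearly cancel.* Let $S$ be either one index from $A_0$ or two indices of opposite sign from the same cluster. Write $T_S=\sum_{i\in S}T_i$ and $v=2(\mathbf 1_S,T_S)$. Subtracting $v$ from $y$ changes the entries on $S$ to $-1$ and leaves those on $B$ small. Thus $y-v\in Y$, and
$$\|y-v\|^2-d=\|z-2T_S\|^2\ge2\|T_S\|^2-\|z\|^2 .$$
Since $\|v\|\lesssim1$, the right-hand side of (4.2) is at most
$$C\sum_{i\in S}g_i+C\sqrt\eta\,\|T_S\|,\qquad\text{where}\quad g_i=\eta+|(Hy)_i|+\|H\mathbf e_i\| .$$
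Absorbing the last term, and using the Cauchy–Schwarz inequality to sum the $g_i$, we find
$$\|T_S\|^2\lesssim\sum_{i\in S}g_i,\qquad\sum_ig_i\lesssim N\eta+\sqrt{N\eta}\lesssim\sqrt\theta. \tag{6.3}$$

*The clusters are tight.* Let $\beta_b=\sum_{i\in A_b}\sigma_i$, and call a cluster *balanced* if $|\beta_b|\le|A_b|/2$. In a balanced cluster, choose indices $i_+$ and $i_-$ that minimize $g_i$ within the two sign classes. Each class contains at least a quarter of the cluster, so $|A_b|\,g_{i_\pm}\le4\sum_{i\in A_b}g_i$.

Define the center $\gamma_b=T_{i_+}$. For a negative index $i$, apply (6.3) to $T_i+T_{i_+}$. For a positive index, apply it to both terms in
$$T_i-T_{i_+}=(T_i+T_{i_-})-(T_{i_+}+T_{i_-}).$$
Summing gives
$$\sum_{i\in A_b}\|T_i-\sigma_i\gamma_b\|^2\lesssim\sum_{i\in A_b}g_i .$$
For an unbalanced cluster, define $\gamma_b=\mathbf e_b$. By (6.1) and (6.2), the corresponding sum is
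$$\lesssim\ |A_b|/n\ \lesssim\ |A_b|^2/n^2\ \lesssim\ \beta_b^2/n^2 .$$
Consequently, the total error satisfies
$$R:=\sum_{i\in A_0}\|T_i\|^2+\sum_b\sum_{i\in A_b}\|T_i-\sigma_i\gamma_b\|^2\ \lesssim\ \sqrt\theta+\frac{\|\beta\|^2}{n^2}.$$

Let $\Gamma$ be the matrix with columns $\gamma_b$. From (6.1), $\|\Gamma-I\|_{\rm F}^2\lesssim\theta$. Because $z=\sum_iT_i$, we have $\|z-\Gamma\beta\|^2\le NR$, and hence $\|\beta\|^2\lesssim\eta+NR$. Substitution gives $R\lesssim\sqrt\theta+\theta R$. For small $\theta$, we conclude that
$$R\lesssim\sqrt\theta. \tag{6.4}$$

**6.3. Completion of the Proof.** Take the sets $A_b\cup\{b\}$ as blocks, and assign the sign $\sigma_b=-1$ to each $b\in B$. Multiply each atom in a block by its sign. After the corresponding changes to the columns of $W$,
$$W=\Gamma(W_0+E_1),\qquad\|E_1\|_{\rm F}^2\lesssim R+\|\Gamma-I\|_{\rm F}^2\lesssim\sqrt\theta .$$
Set $E=(I+E_1W_0^+)^{-1}E_1P_0$. Since $W_0^+W_0=I-P_0$, we have
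$$W_0+E_1=(I+E_1W_0^+)(W_0+E).$$
Thus $V=\ker(W_0+E)$, where $E=EP_0$ and $\|E\|_{\rm F}^2\lesssim\sqrt\theta$. The blocks are large by (6.2), and $F\succeq\frac12I$ by Lemma 4.3. If $C_0$ is large enough, Lemma 4.4 applies.

The block sizes $r_j$ sum to at most $N$, so $\nu_0\ge d-k+k^2/N=d^2/N$. Since $\nu\le d^2/N+\eta$ and $\eta<1/4$, the lemma shows that no block is even.

Write $r_j=2m_j'+1$, so that $\sum_jm_j'\le\lfloor d/2\rfloor$. The function $m\mapsto1/(2m+1)$ is strictly decreasing and strictly convex. Therefore
$$\nu_0\ \ge\ \nu(\mathscr S(d,k))\ \ge\ \nu,$$
and the first inequality is strict unless the $r_j$ are the $n_j$ in some order. Lemma 4.4 forces equality throughout, together with $E=0$ and $G^+=P_0LP_0$. The dictionary thus has the Gram matrix of $\mathscr S(d,k)$, up to signs and order. This completes the proof of Theorem C. □

## 7. Open Directions

Two gaps remain. In the complex case, the bounds in Theorem B do not match. For even $k$ with $2\le k\le d$, the best possible reduction in $\nu$ per extra atom lies between $1/4$ and $4/5$. We conjecture that $1/4$ is correct, so that the tetrahedral construction is optimal. We have not proved this even for $k=2$.

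In the real case, we have not computed $C_0$, and we do not know whether $\mathscr S(d,k)$ is optimal for all $k\le d/2$. Lemma 4.4 allows any number of large blocks. The restriction $d\ge C_0k^2$ enters in Section 6.2, where the errors in all the columns must have a small total. To reach $k$ proportional to $d$ by this method, one would need an argument that tolerates a small error in every block.

## References

[AN19] G. Ambrus and S. Nietert. Polarization, sign sequences and isotropic vector systems. *Pacific J. Math.*, 303, 2019.

[BF88] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.*, 102:651–659, 1988.

[BP09] K. M. Ball and M. Prodromou. A sharp combinatorial version of Vaaler's theorem. *Bull. London Math. Soc.*, 41:853–858, 2009.

[BVB16] N. Boumal, V. Voroninski, and A. S. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. In *Adv. Neural Inform. Process. Syst.*, 2016.

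[BW03] K. Böröczky, Jr. and G. Wintsche. Covering the sphere by equal spherical balls. In *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*. Springer, 2003.

[CKM16] H. Cohn, A. Kumar, and G. Minton. Optimal simplices and codes in projective spaces. *Geom. Topol.*, 20, 2016. arXiv:1308.3188.

[CP88] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94:479–504, 1988.

[DS81] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 57:159–179, 1981.

[FJM18] M. Fickus, J. Jasper, and D. G. Mixon. Packings in real projective spaces. *SIAM J. Appl. Algebra Geom.*, 2, 2018. arXiv:1707.01858.

[FTG02] P. W. Fowler, T. Tarnai, and Zs. Gáspár. From circle packing to covering on a sphere with antipodal constraints. *Proc. Roy. Soc. London A*, 458, 2002.

[HZ07] Y. Huang and S. Zhang. Complex matrix decomposition and quadratic programming. *Math. Oper. Res.*, 32:758–768, 2007.

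[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

[KOPT13] G. Kutyniok, K. A. Okoudjou, F. Philipp, and E. K. Tuley. Scalable frames. *Linear Algebra Appl.*, 438:2225–2238, 2013.

[MZ93] S. Mallat and Z. Zhang. Matching Pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 41:3397–3415, 1993.

[Tro04] J. A. Tropp. Just relax: Convex programming methods for subset selection and sparse approximation. ICES Report 0404, The University of Texas at Austin, 2004.
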